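# What Contrastive Losses Can Learn Without an Anchor

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning is often described as a factorization of the pointwise dependence (PD) $r=\frac{p(x,y)}{p(x)p(y)}$ or of the pointwise mutual information (PMI) $\log r$. We show that, without an anchor, these targets are essentially forced. Consider a continuously differentiable loss on a finite batch that sees only score differences and responds to its positive scores. Suppose that it either ignores per-query offsets or uses one positive per term. If a fixed continuous increasing function of $r$ is optimal for every distribution, then, up to scale and shift, that function is $r$ or $\log(r+a)$ with $a\ge0$. All of these occur, whereas an anchored loss can learn any such function. For arbitrary coupling between positives and analytic targets, we show that $r$ must still be a rational function of the score or of an exponential of it. We also prove that no continuously differentiable anchor-free two-sample objective always attains the KL divergence as its maximum. Finally, every convex, continuously differentiable, anchor-free $K$-way loss that learns PMI is a proper scoring rule.

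## 1 Introduction

Two targets recur in contrastive learning. InfoNCE (van den Oord et al., 2018) learns PMI up to an offset depending on the query (Ma & Collins, 2018). Quadratic objectives learn PD (Wang et al., 2019; HaoChen et al., 2021). Ryu et al. (2025) remove the offset by adding an *anchor* class and derive many consistent objectives from proper scoring rules. They argue that contrastive representation learning is best viewed as factorizing PMI or PD, rather than as maximizing mutual information (MI).

This view is supported by the losses that happen to be in use. Could another loss make a critic learn $\sqrt r$, or some other transform of the density ratio? With an anchor, every continuous increasing transform is available. Without one, the loss must recover the transform from comparisons within a finite batch.

We determine when this is possible (Theorem 3). We consider $C^1$ losses that satisfy a nondegeneracy condition and either ignore per-query offsets or use one positive per term. Their possible targets form a single family,
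$$\log(r+a)\quad(0\le a<\infty),\qquad\text{together with the limit } r .$$
These are the PMI of data diluted with mismatched pairs, and its limit under infinite dilution. The result holds for every batch size and assumes neither convexity nor an underlying classification problem. It covers InfoNCE, its symmetric version (Radford et al., 2021), and losses that couple the whole score matrix while ignoring query offsets.

We prove three further results for $C^1$ anchor-free losses. No two-sample loss is an attained, tight variational bound on the KL divergence (Theorem 4). Convex $K$-way losses that learn PMI are exactly the convex proper scoring rules (Theorem 6). Under the same nondegeneracy condition, an additive–multiplicative dichotomy persists for analytic targets even when positives are coupled arbitrarily (Theorem 7).

The closest earlier results concern one positive and one negative. Menon & Williamson (2016) and Uematsu & Lee (2017) identified the special role of the logistic link for pairwise ranking losses. With more negatives a loss can exploit the normalization of $r$, so optimizing each comparison separately no longer settles the question. The freedom of anchored losses is well known (Reid & Williamson, 2010; Menon & Ong, 2016; Zellinger, 2024). Our starting point is the observation, going back to Halmos (1946), that a finite-batch expectation is a polynomial in the sampling probabilities.

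Proofs are deferred to Appendix A. Logarithms are natural.

## 2 Preliminaries

### 2.1 Types of Anchor-Free Losses

Let $p(x,y)>0$ be a distribution on finite alphabets. A critic $c$ and $B\ge2$ independent pairs $(x_i,y_i)$ give the score matrix $S_{ij}=c(x_i,y_j)$, whose diagonal entries are the positives. A *loss* is a $C^1$ function $\ell:\mathbb R^{B\times B}\to\mathbb R$, and $\mathcal L(c)\triangleq\mathbb E[\ell(S)]$. We always average $\ell$ over relabelings of the batch, which does not change $\mathcal L$.

A *link* is a continuous, strictly increasing $g:(0,\infty)\to\mathbb R$ with $g(1)=0$. Write $J$ for its range, $h\triangleq g^{-1}$, and $u\triangleq h-1$. We say that $\ell$ *learns* $g$ if $g(r)$ minimizes $\mathcal L$ for every $p$. The minimizer need not be unique.

To exclude flat losses, call $\ell$ *responsive* if
$$\frac{\partial\ell}{\partial S_{11}}(sE_{11})\neq0\qquad\text{for all }s\in J,$$
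where $E_{11}$ has a single $1$, in position $(1,1)$.

A loss is *anchor-free* if adding one constant to all scores leaves it unchanged. We distinguish three types.

- **Type 1: Invariant to query offsets.** Adding a constant to any one column leaves $\ell$ unchanged.
- **Type 2: One positive per term.** $\ell=\sum_i\ell_i$, where each $\ell_i$ is $C^1$, anchor-free, and independent of $S_{jj}$ for $j\ne i$.
- **Type 3: Unrestricted.** Any anchor-free loss.

**Table 1.** Examples, with links up to scale.

| Loss | Type | Link |
|---|---|---|
| InfoNCE | 1, 2 | $\log r$ |
| Symmetric InfoNCE | 2 | $\log r$ |
| Eq. (3) | 1, 2 | $\log\frac{r+a}{1+a}$ |
| Eq. (4) | 1, 2 | $r-1$ |
| $\alpha$-InfoNCE, $\alpha\neq1/B$, $B\ge3$ | 1, 2 | none (Corollary 5) |
| Eq. (6) | 3 | $\frac{r-1}{r+1}$ |

Anchored losses face no restriction.

**Proposition 1.** *Every link is learned by a convex loss that is not anchor-free.*

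### 2.2 Reading the Link from the Loss

It helps to separate positives from negatives. A *two-sample loss* is a $C^1$ function $\lambda$ of $m$ positive and $k$ negative scores. If these are independent with finitely supported laws $\pi$ and $\mu$, define
$$\mathsf A(s;\pi,\mu)\triangleq\sum_{i\text{ positive}}\mathbb E\big[\partial_i\lambda\,\big|_{s_i=s}\big],\qquad \mathsf B(s;\pi,\mu)\triangleq\sum_{i\text{ negative}}\mathbb E\big[\partial_i\lambda\,\big|_{s_i=s}\big].$$
Both are polynomials in the weights of $\pi$ and $\mu$, so they extend to signed measures of mass one. For $\mu=\sum_jq_j\delta_{s_j}$ and $\pi=\sum_jq_j\rho_j\delta_{s_j}$, the derivative of $\mathbb E\lambda$ in the atom $s_j$ is $q_j(\rho_j\mathsf A+\mathsf B)$, evaluated at $s_j$.

**Lemma 2.** *Let a responsive anchor-free loss learn $g$. There is an anchor-free two-sample loss, with $m=1$ for Types 1 and 2, such that $\mathsf A(s;\delta_0,\delta_0)\ne0$ on $J$ and*
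$$h(s-C)\,\mathsf A(s;\pi,\mu)+\mathsf B(s;\pi,\mu)=0. \tag{1}$$
*Here $C\in\mathbb R$, $s\in C+J$, and $\mu$ is any finitely supported probability measure on $C+J$ for which $\pi=h(\cdot-C)\mu$ has mass one.*

Taking $C=0$ and $\mu=\delta_0$ shows that the loss has only one candidate link:
$$h(s)=-\mathsf B(s;\delta_0,\delta_0)/\mathsf A(s;\delta_0,\delta_0). \tag{2}$$
The other instances of Eq. (1) constrain this candidate. The offset $C$ solves the nonlinear equation $\int h(s-C)\,d\mu=1$, while the loss has access only to polynomials in $\mu$.

## 3 Density Ratio Estimation without an Anchor

**Theorem 3 (PMI or PD).** *A link $g$ is learned by some responsive loss of Type 1 or Type 2 if and only if, for some $\tau>0$ and $a\ge0$,*
$$g(r)=\tau\log\frac{r+a}{1+a}\qquad\text{or}\qquad g(r)=\tau(r-1).$$
*Each such link is learned with $B=3$ by a convex loss of both types, whose minimizers are exactly $g(r(x,y))+C(y)$.*

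The function $\log\frac{r+a}{1+a}$ is the PMI of the distribution $\frac{1}{1+a}p(x,y)+\frac a{1+a}p(x)p(y)$. With $\tau=1+a$, it converges to $r-1$ as $a\to\infty$.

For the construction, let $s_1$ be the positive score in a column and $s_2,s_3$ the negatives. With $\mathrm{sp}(s)\triangleq\log(1+e^s)$, the following losses give $\tau=1$:
$$\mathrm{sp}(s_2-s_1)+a\,\mathrm{sp}(s_2-s_3), \tag{3}$$
$$s_2-s_1+\tfrac14(s_2-s_3)^2. \tag{4}$$
The second is a centered form of the quadratic objectives cited above.

Necessity has three steps. First, Eq. (1) makes the density ratio a rational function of the weights of $\mu$. Its level sets contain a family of lines, and Bézout's theorem forces these lines through one point. This gives a second-order differential equation for $h$. Second, rationality leaves only affine $h$ and the series $h(s)=1+be^{n\gamma s}(e^{\gamma s}-1)$ with $n\in\mathbb Z$. Third, the symmetry of mixed derivatives eliminates every $n\notin\{0,-1\}$.

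### 3.1 Application: Divergence Estimation

Ryu et al. (2025) show that the optimal InfoNCE value is a $K$-way Jensen–Shannon divergence rather than the KL divergence. No smooth redesign of the loss closes this gap without an anchor.

Let the positives be drawn independently from $q_1$ and the negatives from $q_0$, and write $\Lambda(c)$ for the expected loss of a critic $c$. The next result makes no assumption about links or responsiveness.

**Theorem 4.** *No $C^1$ anchor-free two-sample loss, with any number of positives and negatives, satisfies*
$$\max_c\{-\Lambda(c)\}=D(q_1\,\|\,q_0),$$
*with the maximum attained, for all positive $q_1,q_0$ on a two-point alphabet.*

The NWJ bound (Nguyen et al., 2010) is tight and has a finite-batch loss, but it depends on absolute scores. The Donsker–Varadhan bound is tight and depends only on differences, but it takes the logarithm of an expectation. Theorem 4 shows that one cannot have both advantages.

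### 3.2 Discussion on Existing Variants of InfoNCE

For $0\le\alpha<1$ and $\beta\triangleq\frac{1-\alpha}{B-1}$, the $\alpha$-InfoNCE loss, in the form discussed by Ryu et al. (2025), is
$$-s_1+\log\Big(\alpha e^{s_1}+\beta\sum_{j=2}^Be^{s_j}\Big).$$
The case $\alpha=0$ is the decoupled loss of Yeh et al. (2022). Ryu et al. remark that these variants do not come from a classification setup. They also have no distribution-independent target.

**Corollary 5.** *For $B\ge3$, $\alpha$-InfoNCE learns a link if and only if $\alpha=1/B$.*

### 3.3 Characterization with Proper Scoring Rules

A *$K$-way loss* is a two-sample loss with one positive and $K-1$ negatives, symmetric in the negatives. For $s\in\mathbb R^K$, write $\lambda_i(s)$ for its value when item $i$ is the positive. It *learns PMI* if $\log(q_1/q_0)$ minimizes $\Lambda$ for all positive $q_1,q_0$ on finite alphabets. It is a *proper scoring rule* if every $s$ minimizes $s'\mapsto\sum_ie^{s_i}\lambda_i(s')$.

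Propriety implies consistency, as in Ryu et al. (2025). For convex losses the converse holds with the same $K$.

**Theorem 6.** *Let a $C^1$ anchor-free $K$-way loss learn PMI. Then*
$$\lambda_i(s)=-\frac{\partial\psi}{\partial t_i}(t),\qquad t_i=e^{s_i}, \tag{5}$$
*for a symmetric function $\psi$ that is homogeneous of degree one. If the loss is convex in the scores, it is a proper scoring rule. Without convexity this last conclusion can fail for $K=3$.*

Eq. (5) has the form of the representation of Savage (1971). Here it follows from population consistency alone.

### 3.4 Extension to Coupled Positives

Type 3 losses can learn additional links, because positives can take part in the normalization. For $B=4$, consider
$$S_{21}-S_{11}+\tfrac18\sum_{i\in\{1,2\}}\sum_{j\in\{3,4\}}(S_{i1}-S_{j3})^2 . \tag{6}$$
Let $W$ be the equal mixture of $p(x,y)$ and $p(x)p(y)$. The expectation of Eq. (6) is $\mathrm{Var}_W(c)-2\,\mathbb E_W[\frac{r-1}{r+1}c]$. The loss therefore learns $\frac{r-1}{r+1}$, an affine image of the relative density ratio of Yamada et al. (2013). It is responsive, since $\partial\ell/\partial S_{11}(sE_{11})=(s-1)/4$ and $J=(-1,1)$.

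The type assumption in Theorem 3 thus cannot be dropped. Even without it, the score remains either an additive or a multiplicative coordinate.

**Theorem 7.** *Let a responsive anchor-free loss learn a real-analytic link with $g'>0$. Then one of the following holds on $J$:*

1. *$s/(h(s)-1)$ is a polynomial in $s$;*
2. *for some $\gamma\in\mathbb C\setminus\{0\}$, $(e^{\gamma s}-1)/(h(s)-1)$ is a Laurent polynomial in $e^{\gamma s}$.*

We claim only necessity here. As an example, consider $g(r)=(r^\theta-1)/\theta$ with $\theta\ne0$. The theorem makes $h(s)=(1+\theta s)^{1/\theta}$ meromorphic on $\mathbb C$, so $1/\theta$ is an integer. Then $h$ is not periodic, so case 1 applies and forces $\theta=\pm1$. In particular, no responsive anchor-free loss learns $\sqrt r-1$, at any batch size.

## 4 Concluding Remarks

For responsive losses of Types 1 and 2, PMI and PD are the two ends of the only available family of targets. An anchor therefore does more than fix a normalizing constant: it enlarges the possible targets from one family to all links, and it is needed for a smooth, tight finite-sample bound on the KL divergence.

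These results concern exact population optima of $C^1$ losses. They do not exclude approximating other links with large batches, or optima whose dependence on $r$ changes with the distribution. Deciding which links allowed by Theorem 7 actually occur remains open.

## References

- H. M. Farkas and I. Kra. *Riemann Surfaces*. Springer, 2nd edition, 1992.
- P. R. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.*, 1946.
- J. Z. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- Z. Ma and M. Collins. Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency. *EMNLP*, 2018.
- A. K. Menon and C. S. Ong. Linking losses for density ratio and class-probability estimation. *ICML*, 2016.
- A. K. Menon and R. C. Williamson. Bipartite ranking: A risk-theoretic perspective. *JMLR*, 2016.
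- X. Nguyen, M. J. Wainwright, and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*, 2010.
- A. Radford et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.
- M. D. Reid and R. C. Williamson. Composite binary losses. *JMLR*, 2010.
- J. J. Ryu, P. Yeddanapudi, X. Xu, and G. W. Wornell. Contrastive predictive coding done right for mutual information estimation. arXiv:2510.25983, 2025.
- L. J. Savage. Elicitation of personal probabilities and expectations. *JASA*, 1971.
- K. Uematsu and Y. Lee. On theoretically optimal ranking functions in bipartite ranking. *JASA*, 2017.
- A. van den Oord, Y. Li, and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- L. Wang et al. An efficient approach to informative feature extraction from multimodal data. *AAAI*, 2019.
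- M. Yamada, T. Suzuki, T. Kanamori, H. Hachiya, and M. Sugiyama. Relative density-ratio estimation for robust distribution comparison. *Neural Computation*, 2013.
- C.-H. Yeh et al. Decoupled contrastive learning. *ECCV*, 2022.
- W. Zellinger. Binary losses for density ratio estimation. arXiv:2407.01371, 2024.

## A Deferred Proofs

### A.1 Proof of Proposition 1

Let $H'=h/(1+h)$ on $J$, extended continuously by $0$ to the left and $1$ to the right. Then $H$ is convex and $C^1$. Take $\ell=-S_{11}+H(S_{11})+H(S_{21})$. Its expectation is $\mathbb E_{p(x)p(y)}[(1+r)H(c)-rc]$, which is minimized pointwise exactly when $h(c)=r$. Since the minimizer is unique, the loss is not anchor-free. ∎

### A.2 Proof of Lemma 2

The two-sample losses constructed below are anchor-free, so we may take $C=0$. It suffices to prove Eq. (1) when $\mu$ has rational weights $q_z$ and $s$ is one of its atoms. For the general case, add $s$ as an atom of vanishing weight, approximate the weights by positive rationals, rescale the ratios $\rho_z=h(s_z)$ to have mean one, and use continuity. Allowing repeated atoms, we may assume that $\mu$ is uniform on $(s_z)_{z\in\mathbb Z_L}$.

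**Type 1.** Let $x$ be uniform on $\mathbb Z_L$, and let $y\in\{\star,\circ\}$ with $p(\star)=\epsilon$ small. Set
$$r(x,\star)=\rho_x,\qquad r(x,\circ)=\frac{1-\epsilon\rho_x}{1-\epsilon}.$$
At $c=g(r)$, the derivatives of $\mathcal L$ in the variables $c(x,\star)$ vanish. Divide them by $B\epsilon$ and let $\epsilon\to0$. Only batches containing exactly one $\star$ contribute, and the scores in their other columns tend to $g(1)=0$.

The limit is Eq. (1) for $\lambda(s_1;s_2,\dots,s_B)$, defined as $\ell$ with first column $(s_1,\dots,s_B)$ and all other columns zero. This loss has one positive. It is anchor-free by the Type 1 property, and $\mathsf A(s;\delta_0,\delta_0)=\partial\ell/\partial S_{11}(sE_{11})$.

**Types 2 and 3.** Let $x\in\mathbb Z_L^N$ and $y=(j,\eta)\in[N]\times\mathbb Z_L$, and put $z(x,y)=x_j+\eta$. Let $p$ have density $\rho_{z(x,y)}$ with respect to the uniform measure. Its marginals are uniform, so $r=\rho_z$. Consider critics that depend only on $z$.

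With probability tending to one as $N\to\infty$, the indices $j$ in a batch are distinct. Given this event, the $B^2$ labels $z(x_i,y_{i'})$ are independent and uniform under the uniform measure. The batch law only reweights each diagonal label by $\rho$. The scores are therefore independent, with law $\pi$ on the diagonal and $\mu$ elsewhere.

Letting $N\to\infty$ in the stationarity equations gives Eq. (1) for $\lambda=\ell$, with $m=B$ and $\mathsf A(s;\delta_0,\delta_0)=B\,\partial\ell/\partial S_{11}(sE_{11})$. For Type 2, substitute one common positive into all the terms $\ell_i$. This preserves the expectation and gives $m=1$. ∎

### A.3 Proof of Theorem 3

**Sufficiency.** Fix $y$, and let $x,x'$ be independent with law $p(x)$. The expectation of Eq. (3) is $\mathbb E[(r(x,y)+a)\,\mathrm{sp}(c(x',y)-c(x,y))]$. Pairing $(x,x')$ with $(x',x)$ shows that it is minimized exactly when
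$$c(x,y)-c(x',y)=\log\frac{r(x,y)+a}{r(x',y)+a}\quad\text{for all }x,x'.$$
The expectation of Eq. (4) is $\frac12\mathrm{Var}(c)-\mathrm{Cov}(r,c)$, which is minimized exactly when $c-r$ is constant in $x$. Both losses are convex and have negative derivative in $s_1$. Rescaling the scores gives every $\tau$.

**Necessity.** Apply Lemma 2 with $m=1$. Put $A(s,\mu)\triangleq\int\lambda(s;\cdot)\,d\mu^{\otimes k}$, and let $M(s',s;\mu)$ be the sum over the negative arguments of the expected derivative at $s$ when the positive equals $s'$. Then
$$\mathsf A=\partial_sA(s,\mu),\qquad \mathsf B=\int M(s',s;\mu)\,d\pi(s').$$
In particular, Eq. (1) is linear in $\pi$.

**Step 1: A differential equation.** Fix $x<0<y$ in $J$, and let $\mu$ have weights $q=(q_0,q_x,q_y)$ on the atoms $0,x,y$. The ratios $\rho_i=h(i-C)$ satisfy three linear equations: $\sum q_i\rho_i=1$, and Eq. (1) at $x$ and at $y$. Their coefficients are polynomials in $q$.

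At $q=(1,0,0)$ the system is triangular, with determinant $\mathsf A(x;\delta_0,\delta_0)\mathsf A(y;\delta_0,\delta_0)\ne0$. Near this vertex, Cramer's rule therefore gives $\rho_0=\mathsf n(q)/\mathsf d(q)$, with $\mathsf n,\mathsf d$ coprime homogeneous polynomials of the same degree.

For all sufficiently small $|C|$, the projective line
$$L_C:\quad q_0u(-C)+q_xu(x-C)+q_yu(y-C)=0$$
meets the open simplex in a segment near the vertex. The allowed range of $C$ is locally uniform in $(x,y)$. Hence $\mathsf n-h(-C)\mathsf d$ vanishes on $L_C$.

The values $h(-C)$ are distinct, so any two of these lines meet in a common zero of $\mathsf n$ and $\mathsf d$. By Bézout's theorem there are finitely many such zeros. The lines are thus distinct, and one point lies on infinitely many of them. A line missing that point would meet those lines in infinitely many different points. So all the $L_C$ are concurrent.

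The common point gives a nontrivial linear relation among $u(-C)$, $u(x-C)$ and $u(y-C)$. Evaluating at $C=0$ shows that it has the form
$$\frac{u(y-C)}{u(y)}-\frac{u(x-C)}{u(x)}=\kappa(x,y)\,u(-C). \tag{7}$$

We first deduce smoothness. Fix $x$, and choose a smooth $\varphi$ supported near $0$ with
$$\int\varphi(C)u(x-C)\,dC=u(x),\qquad \int\varphi(C)u(-C)\,dC=0.$$
This is possible because the two functions are linearly independent on every neighborhood of $0$. Eq. (7) gives $u=u*\varphi$ locally at each $y>0$, so $u$ is smooth there. The same argument applies at each $x<0$.

If $\kappa\equiv0$, differentiating Eq. (7) makes $u'/u$ constant on $J\setminus\{0\}$. This contradicts $u(0)=0$ and strict monotonicity. So some $\kappa(x,y)$ is nonzero, and Eq. (7) makes $u$ smooth at $0$. The same contradiction shows that $u'(0)\ne0$.

Differentiate Eq. (7) once and twice at $C=0$ and eliminate $\kappa$. With $\omega=u''(0)/u'(0)$, the function $(u''-\omega u')/u$ takes the same value at every $x<0$ and every $y>0$. Thus, for a real constant $\omega_0$,
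$$u''=\omega u'+\omega_0u\ \text{ on }J,\qquad u(0)=0. \tag{8}$$

**Step 2: The exponents are consecutive integer multiples.** Restrict to $q_x=0$ and small $C>0$. Then $u(y-C)/u(-C)=-q_0/q_y$. By Step 1, $u(-C)$ is a rational function of this ratio.

If Eq. (8) has a double characteristic root, then $u(s)=bse^{\alpha s}$. The ratio is a nonconstant Möbius function of $C$. So $Ce^{-\alpha C}$ is rational, which forces $\alpha=0$.

Otherwise $u(s)=b(e^{\alpha s}-e^{\beta s})$ with distinct, possibly complex, roots. Put $\gamma=\alpha-\beta$ and $z=e^{-\gamma C}$. The ratio equals $(e^{\alpha y}z-e^{\beta y})/(z-1)$, which is nonconstant because $u(y)\ne0$. Hence $e^{-\beta C}=R(z)$ for a rational function $R$, and $zR'/R=\beta/\gamma$. The order of $R$ at zero shows that $n\triangleq\beta/\gamma$ is an integer. Since $(2n+1)\gamma=\omega$ is real, so is $\gamma$. Therefore
$$u(s)=b\,t^n(t-1),\qquad t\triangleq e^{\gamma s}. \tag{9}$$

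**Step 3: Only $n\in\{0,-1\}$ is possible.** Suppose otherwise. Choose an open interval $J_0\ni0$ such that $J_0-J_0\subset J$ and $h'>0$ on $J_0-J_0$. All measures in this step have finite support in $J_0$. Write $e_j(\mu)=\int t^j\,d\mu$. For a probability measure $\mu$, the offset in Eq. (1) is given by
$$\theta\triangleq e^{\gamma C}=e_{n+1}/e_n .$$
This is a weighted mean of the values of $t$, so $C\in J_0$.

*(a) A three-point identity.* Fix positive weights $q_i$ and let the atoms $s_i$ vary. Put
$$A_i=A(s_i,\mu),\quad M_{ij}=M(s_i,s_j;\mu),\quad \rho_i=h(s_i-C),\quad v_i=h'(s_i-C),\quad \bar v=\textstyle\sum_iq_iv_i .$$
Eq. (1) says that $\sum_iq_i\rho_i\,\partial_jA_i=0$. So $V=\sum_iq_i\rho_iA_i$ has $\partial_jV=\sum_iq_iA_i\,\partial_j\rho_i$. The right side is $C^1$, so the mixed derivatives of $V$ commute. It follows that $\sum_iq_i\,\partial_j\rho_i\,\partial_lA_i$ is symmetric in $(j,l)$.

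We have $\partial_j\rho_i=v_i(\delta_{ij}-q_jv_j/\bar v)$, and $\partial_lA_j=q_lM_{jl}$ for $j\ne l$. The symmetry therefore reads
$$\frac{M_{jl}-\chi_l}{v_l}=\frac{M_{lj}-\chi_j}{v_j},\qquad \chi_l\triangleq\frac{\sum_iq_iv_i\,\partial_lA_i}{q_l\bar v}.$$
Summing around a triangle cancels the $\chi_l$:
$$\frac{M_{21}-M_{31}}{v_1}+\frac{M_{32}-M_{12}}{v_2}+\frac{M_{13}-M_{23}}{v_3}=0. \tag{10}$$

By Eq. (9), up to a nonzero factor independent of $i$, $v_i$ equals $t_i^n\Gamma_i$, where $\Gamma_i\triangleq(n+1)t_ie_n-ne_{n+1}$. After clearing denominators, Eq. (10) is a polynomial identity in the weights. It therefore holds for all signed measures of mass one.

If $\Gamma_1=0$ and $e_n\ne0$, then $\Gamma_j=(n+1)(t_j-t_1)e_n\ne0$ for $j=2,3$. For distinct $s_1,s_2,s_3$, we conclude that
$$\Gamma_1=0,\ e_n\ne0\quad\Longrightarrow\quad M_{21}=M_{31}. \tag{11}$$

*(b) Differences of $A$ do not depend on $\mu$.* Fix $s_2\ne s_3$, and put $F(\mu)=A(s_2,\mu)-A(s_3,\mu)$. Define
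$$\dot F(\mu;s)\triangleq\frac{d}{ds}\frac{d}{d\epsilon}F\big(\mu+\epsilon(\delta_s-\delta_0)\big)\Big|_{\epsilon=0}=M(s_2,s;\mu)-M(s_3,s;\mu).$$

The functions $1,t^n,t^{n+1}$ are linearly independent. Choose mass-zero measures $\xi_1,\xi_2$ whose moments $(e_n,e_{n+1})$ are $(1,0)$ and $(0,1)$. Every mass-one measure is uniquely $\mu_0+z_1\xi_1+z_2\xi_2$, with $\mu_0$ in the affine space $\mathcal N=\{e_0=1,\ e_n=e_{n+1}=0\}$.

Expand $F=\sum_{d\le k}F_d(\mu_0;z_1,z_2)$, with $F_d$ homogeneous of degree $d$ in $(z_1,z_2)$. By the chain rule,
$$\dot F=\sum_d\Big[G_d+\gamma t^n\big(n\,\partial_{z_1}+(n+1)t\,\partial_{z_2}\big)F_d\Big].$$
Here $G_d$ collects the dependence through $\mu_0$. It is homogeneous of degree $d$ in $(z_1,z_2)$, and it vanishes if $F_d$ does not depend on $\mu_0$.

By Eq. (11) and continuity, $\dot F(\mu;s)=0$ whenever $(z_1,z_2)=\epsilon\,(n,(n+1)t)$. At $\epsilon=0$ this holds for all $s\in J_0$. So the derivative of $F$ at $\mu_0$ vanishes in every mass-zero direction, and $F_0$ is constant on $\mathcal N$.

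By Euler's identity, the coefficient of $\epsilon^d$ gives
$$G_d+\gamma t^n(d+1)F_{d+1}=0\qquad\text{at }(z_1,z_2)=(n,(n+1)t).$$
Suppose that $F_d$ does not depend on $\mu_0$. Then $F_{d+1}$ vanishes at these points. Since $n(n+1)\ne0$, they span infinitely many directions, so $F_{d+1}\equiv0$. By induction, $F$ is constant.

*(c) The contradiction.* By (b), $\partial_sA(s,\mu)$ does not depend on $\mu$, and $M(s',s;\mu)$ does not depend on $s'$. Eq. (1) at $s=0$ now gives
$$h(-C)=-M(0,0;\mu)/\mathsf A(0;\delta_0,\delta_0),$$
which is a polynomial in the weights.

Take $\mu=(1-w)\delta_0+w\delta_y$, and put $T=e^{\gamma y}\ne1$. Then
$$h(-C)=1+b(\theta^{-n-1}-\theta^{-n}),\qquad \theta=\frac{1+w(T^{n+1}-1)}{1+w(T^n-1)}.$$
As a rational function of $w$, $\theta$ takes both values $0$ and $\infty$ at finite points. At one of them, $\theta^{-n-1}-\theta^{-n}$ has a pole. So $h(-C)$ is not a polynomial, a contradiction.

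**Step 4: Conclusion.** The case $n=-1$ becomes the case $n=0$ after changing the signs of $\gamma$ and $b$. Hence $h(s)=1+bs$ or $h(s)=1+b(e^{\gamma s}-1)$. The first gives $g(r)=(r-1)/b$. The second gives $g(r)=\gamma^{-1}\log(1+(r-1)/b)$. This is defined for all $r>0$ only if $b\ge1$, and it is then increasing only if $\gamma>0$. Take $a=b-1$ and $\tau=1/\gamma$. ∎

### A.4 Proof of Theorem 4

Write $q_1=(v,1-v)$ and $q_0=(w,1-w)$. The expected loss depends on the critic only through the difference $d$ of its two scores. Thus $\Lambda(d,v,w)$ is a polynomial in $(v,w)$ whose coefficients are $C^1$ in $d$.

Suppose that the asserted identity holds. Then $G\triangleq\Lambda+D(q_1\|q_0)\ge0$, and the contact set $\mathcal Z=\{G=0,\ v\ne w\}$ projects onto all $(v,w)\in(0,1)^2$ with $v\neq w$. On $\mathcal Z$ we also have $\partial_vG=\partial_wG=0$.

*Each slice of $\mathcal Z$ with $d$ fixed is countable.* The equation $\partial_wG=0$ reads
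$$w-v+w(1-w)\,\partial_w\Lambda=0 .$$
The left side is a nonzero polynomial, since it equals $-v$ at $w=0$. The slice therefore lies in a finite union of points and analytic algebraic arcs. If it were uncountable, it would accumulate inside one arc, and $G=\partial_vG=0$ would hold along that arc. There,
$$\log\frac vw=-\Lambda-(1-v)\,\partial_v\Lambda,\qquad \log\frac{1-v}{1-w}=-\Lambda+v\,\partial_v\Lambda .$$
An algebraic function with an algebraic logarithm is constant. So both $v/w$ and $(1-v)/(1-w)$ are constant along the arc. Off the diagonal, these two ratios determine $(v,w)$, a contradiction.

*The projection of $\mathcal Z$ is null.* For fixed $(d,w)$, the function $G$ is analytic in $v$ and not identically zero. At each contact point there is thus a $j\ge0$ with $\partial_v^jG=0\ne\partial_v^{j+1}G$. By the implicit function theorem, countably many $C^1$ graphs $v=\phi(d,w)$ cover $\mathcal Z$.

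On each graph, the pairs $(d,w)$ giving contact form a Borel set with countable slices, hence a null set. Its image under the $C^1$ map $(d,w)\mapsto(\phi(d,w),w)$ is also null. This contradicts the surjectivity of the projection. ∎

### A.5 Proof of Corollary 5

The case $\alpha=1/B$ is InfoNCE. Conversely, the loss is responsive and of Type 1, and Eq. (2) gives
$$h(s)=t\,\frac{\alpha t+1-\alpha}{\beta t+1-\beta},\qquad t=e^s .$$
By Theorem 3 and analyticity, this equals $1+s/\tau$ or $(1+a)t^{1/\tau}-a$ for all real $s$. Since $B\ge3$, we have $\beta<1$, and $h\sim t(1-\alpha)/(1-\beta)$ as $t\to0$. This forces the second form, with $a=0$, $\tau=1$ and $\alpha=\beta$. Hence $\alpha=1/B$. ∎

### A.6 Proof of Theorem 6

Fix $s\in\mathbb R^K$. Let $q_0=(w_1,\dots,w_K)$ be any positive distribution, and take $q_1(i)\propto w_it_i$. Since the loss is anchor-free, the critic $s$ is optimal. Stationarity gives
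$$\sum_{i_1,\dots,i_K}w_{i_1}\cdots w_{i_K}\,t_{i_1}\,\nabla_s\big[\lambda(s_{i_1};s_{i_2},\dots,s_{i_K})\big]=0 .$$
The left side is a homogeneous polynomial in $w$ that vanishes on the open simplex, so all its coefficients vanish. The coefficient of $w_1\cdots w_K$ yields
$$\sum_it_i\,\nabla\lambda_i(s)=0. \tag{12}$$

Put $\psi(t)=-\sum_it_i\lambda_i(s)$. This function is symmetric and homogeneous of degree one, and Eq. (12) gives Eq. (5). If the loss is convex, Eq. (12) says that $s$ minimizes the convex function $\sum_it_i\lambda_i(\cdot)$, which is propriety.

For the counterexample, take
$$\lambda=\frac{t_2t_3}{t_1^2}-\frac{t_2}{t_3}-\frac{t_3}{t_2}.$$
With $\rho=q_1/q_0$ and $\hat\rho=e^c/\mathbb E_{q_0}e^c$, its expectation is
$$\mathbb E_{q_0}\big[\rho(\hat\rho^{-1}-\rho^{-1})^2\big]-\mathbb E_{q_0}[\rho^{-1}],$$
so it learns PMI. Here $\psi=t_2t_3/t_1+t_1t_3/t_2+t_1t_2/t_3$. Propriety would make $\psi$ a supremum of linear functions, and hence convex. However, $x\mapsto\psi(\epsilon,1+x,1-x)$ has second derivative $8\epsilon-2/\epsilon$ at $x=0$, which is negative for $\epsilon<1/2$. ∎

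### A.7 Proof of Theorem 7

We use the following classical facts (see Farkas & Kra, 1992).

- A finitely generated field of transcendence degree one over $\mathbb C$ is the meromorphic function field of a compact Riemann surface. Its discrete valuations correspond to points, and its $\mathbb C$-automorphisms correspond to automorphisms of the surface.
- A surface of genus at least two has finitely many automorphisms.
- On a torus, the twelfth power of every automorphism is a translation, and no meromorphic function has exactly one zero, counted with multiplicity.

**Step 1: The translates of $u$ generate the field of a curve.** Choose $\epsilon>0$ such that $(-3\epsilon,3\epsilon)\subset J$ and $u$ is holomorphic on the disc of radius $3\epsilon$. For real $|s|<\epsilon$, put $u_s(C)=u(s-C)$. Let $\mathbb K$ be the field generated over $\mathbb C$ by these functions on $|C|<2\epsilon$.

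For distinct $s_1,s_2$ and real $C$ between them, Eq. (1) applies to
$$\mu=(1-w)\delta_{s_1}+w\delta_{s_2},\qquad \pi=(1-w')\delta_{s_1}+w'\delta_{s_2},$$
where $w=u_{s_1}/(u_{s_1}-u_{s_2})$ and $w'=w(1+u_{s_2})$. By analytic continuation in $C$,
$$u_s=R_s(w,w'), \tag{13}$$
where $R_s=-1-\mathsf B/\mathsf A$ is rational. Its denominator is nonzero at the origin by Lemma 2, and $R_s(0,0)=u(s-s_1)$.

Hence $\mathbb K=\mathbb C(u_{s_1},u_{s_2})=\mathbb C(w,u_{s_2})$ for every such pair. Taking $s=s_2$ in Eq. (13) gives a polynomial relation between $w$ and $u_{s_2}$. It is nontrivial, because at $w=0$ it fixes the value of $u_{s_2}$. So $\mathbb K$ is the function field of a compact Riemann surface $Z$.

**Step 2: The curve carries a group.** For small real $\delta$, the substitution $C\mapsto C-\delta$ maps $\mathbb C(u_{s_1},u_{s_2})$ onto $\mathbb C(u_{s_1+\delta},u_{s_2+\delta})$. It therefore induces an automorphism $T_\delta$ of $Z$ with $u_\delta=u_0\circ T_\delta$. These automorphisms are distinct, since $u$ is strictly increasing. They satisfy $T_\delta T_{\delta'}=T_{\delta+\delta'}$ for small arguments. So $Z$ has genus at most one.

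On a torus, $T_\delta=(T_{\delta/12})^{12}$ is a translation. On the sphere, fix a small $\delta\ne0$. Then $T_\delta$ has order greater than two, so the Möbius maps commuting with it form a conjugate of the translation group or of the dilation group. In every case, the $T_\delta$ act as distinct translations of a group $\mathcal G\subset Z$, which is the torus, $\mathbb C$, or $\mathbb C^*$.

**Step 3: The function $u_0$ has one simple zero in $\mathcal G$.** Evaluation at $C=0$ defines a point $z_0\in Z$ with $u_\delta(z_0)=u(\delta)$. This point is moved by $T_\delta$, so it lies in $\mathcal G$. It is a simple zero of $u_0$ because $u'(0)\ne0$.

Let $z\in\mathcal G$ be any zero of $u_0$. The points $T_\delta z$ are distinct, so $u_{s_2}(z)\notin\{0,\infty\}$ for some $s_2$. Use Eq. (13) with $s_1=0$. Since $w(z)=w'(z)=0$, we obtain
$$u_0(T_\delta z)=u(\delta)=u_0(T_\delta z_0)\qquad\text{for all small }\delta .$$
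Thus $u_0$ agrees with its translate by $z-z_0$ at infinitely many points, and hence everywhere. That translation fixes every $u_\delta$, so it fixes $\mathbb K$. Therefore $z=z_0$. This excludes the torus.

**Step 4: Conclusion.** Let $\zeta\in\mathbb K$ be the coordinate on $\mathcal G$, with $z_0$ as the identity. Translating $C$ either adds a constant to $\zeta$ or multiplies it by a constant. So either $\zeta'$ or $\zeta'/\zeta$ is constant. We may therefore take $\zeta=-C$ or $\zeta=e^{-\gamma C}$.

The function $u(-C)$ is rational in $\zeta$, and its only zero in $\mathcal G$ is a simple zero at the identity. In the first case $\zeta/u$ is a polynomial in $\zeta$. In the second, $(\zeta-1)/u$ is a Laurent polynomial. Setting $s=-C$ and continuing analytically along $J$ completes the proof. ∎
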